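# Tracy–Widom Statistics in the Doubly Correlated Real Wishart Model and a Phase Transition of the Orthogonal Itzykson–Zuber Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real Gaussian data with covariance $C\otimes D$, where $C$ correlates the time series and $D$ the time steps. To the two spectra we attach a positive vector $\xi$. The leading sample eigenvalues converge jointly to the Airy process of the Gaussian orthogonal ensemble if and only if $\|\xi\|_\infty/\|\xi\|_3\to0$. Nothing else is assumed about the dimensions or the spectra. Whenever the effective rank of $C$ or $D$ diverges, the largest eigenvalue is tight on the relative scale $\|\xi\|_3/\|\xi\|_1$, and we determine all subsequential limits on that scale. Up to an explicit factor, its distribution function is the $\mathrm O(N)$ Itzykson–Zuber integral of two positive semidefinite matrices whose ranks add up to $N-1$. These integrals therefore have a Tracy–Widom crossover under the same criterion. If the entries of $\xi$ are comparable, their free energy has a third-order transition, in the sense of two-sided cubic bounds.

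---

Measured time series are correlated with each other and with their own past. Both effects occur in climate records, prices and multi-antenna channels. The standard random matrix model containing both is the doubly correlated Wishart ensemble [1–3], with data matrix
$$W=C^{1/2}GD^{1/2}.\tag{1}$$
Here $G$ is a real $p\times n$ matrix of independent standard Gaussians, and $C,D$ are positive definite. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S=WW^T$, padded with zeros. The leading ones decide whether a principal component is signal or noise.

For $D=1$, Wirtz, Kieburg and Guhr [4] mapped the gap probability $\mathbb P(\lambda_1\le t)$ to an invariant matrix model, and obtained the Tracy–Widom law when the spectrum of $C$ is narrow. Their map avoids the orthogonal Itzykson–Zuber integral
$$\Phi_N(X,Y)=\int_{\mathrm O(N)}\exp\Big(-\tfrac12\operatorname{tr}XOYO^T\Big)\,dO,\tag{2}$$
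where $dO$ is the Haar probability measure. No formula comparable to the unitary one is known for (2) [5].

We have three aims. First, we show that with correlations on both sides the gap probability is itself an integral of type (2). Second, we find a necessary and sufficient condition for Airy statistics of the leading eigenvalues, and describe the limits when it fails. Third, we reverse the direction of Ref. [4] and use the Wishart model to establish a phase transition of (2).

By orthogonal invariance, take $C=\operatorname{diag}(c_i)$ and $D=\operatorname{diag}(d_j)$, with decreasing entries. For $N\ge n+p$, the $p\times n$ corner $Q$ of a Haar orthogonal matrix has density proportional to $\det(1-QQ^T)^{(N-n-p-1)/2}$ on the operator norm ball $\|Q\|\le1$ [6]. For $N=n+p+1$ it is thus uniform on this ball, whose volume is $\pi^{np/2}\prod_{i=0}^{p-1}\Gamma(1+i/2)/\Gamma(1+(n+i)/2)$. Put
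$$X=C^{-1}\oplus0_{n+1},\qquad Y=D^{-1}\oplus0_{p+1}.$$
Then $\operatorname{tr}XOYO^T=\operatorname{tr}C^{-1}QD^{-1}Q^T$. The substitution $W=\sqrt t\,Q$ gives the exact identity
$$\Phi_{n+p+1}(tX,Y)=\Phi^0(t)\,\mathbb P(\lambda_1\le t),\tag{3}$$
where
$$\Phi^0(t)=\Big(\frac2t\Big)^{np/2}(\det C)^{n/2}(\det D)^{p/2}\prod_{i=0}^{p-1}\frac{\Gamma(1+(n+i)/2)}{\Gamma(1+i/2)}.$$

For uncorrelated data, the rescaled leading eigenvalues converge jointly to the orthogonal Airy point process $\Pi_0$, whose top point has the Tracy–Widom distribution $F_1$ [7–9]. We use this only for $C=D=1$ and $n=p\to\infty$, where the centering is $4p$ and the scale is $2^{4/3}p^{1/3}$.

For real data with $D=1$, the Tracy–Widom law was proved in [10, 11] under El Karoui's edge regularity condition [12], which recent universality results still assume [13]. Finitely many critical spikes were treated in [14, 15]. The doubly correlated results known to us [16, 17] need comparable dimensions, bounded spectra and a regular edge.

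For (2) at extensive rank, the limit of $N^{-2}\log\Phi_N$ is given by a variational formula [18]. Its unitary analogue describes non-colliding Brownian bridges, where Tracy–Widom quantities appear when two groups of paths touch [19]. The link between Tracy–Widom laws and third-order transitions in invariant ensembles is reviewed in [20].

To state our results, consider the self-consistent equations of the model,
$$a_i=\frac{c_i}{1-qc_i\sum_jb_j},\qquad b_j=\frac{d_j}{1-qd_j\sum_ia_i}.\tag{4}$$
By Lemma 1 below, they have exactly one positive solution $(q,a,b)$ with $q\|a\|_2\|b\|_2=1$. For this solution set
$$\mu=\frac1q,\quad x=\frac a{\|a\|_2},\quad y=\frac b{\|b\|_2},\quad \xi=(x,y)\in\mathbb R^{p+n},$$
$$\rho=\frac{\|\xi\|_3}{\|\xi\|_1},\qquad \chi_k=\frac{\lambda_k-\mu}{\rho\mu}.\tag{5}$$
For $C=D=1$ this gives the usual $\mu=(\sqrt p+\sqrt n)^2$ and $\rho\mu=(\sqrt p+\sqrt n)(p^{-1/2}+n^{-1/2})^{1/3}$. All limits are taken along a sequence of models $(p,n,C,D)$, whose index we suppress.

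**Theorem 1.** *For any sequence of models, the following are equivalent.*

1. *$\|\xi\|_\infty/\|\xi\|_3\to0$.*
2. *For every $k$, $(\chi_1,\dots,\chi_k)$ converges in law to the $k$ largest points of $\Pi_0$.*
3. *The same convergence holds with some deterministic centering and positive scale in place of $\mu$ and $\rho\mu$.*

For example, condition 1 holds whenever the multiplicities of $c_1$ and $d_1$ tend to infinity, however slowly, whatever the remaining eigenvalues and the ratio $p/n$.

To describe the other limits, put
$$u=\|x\|_1,\quad v=\|y\|_1,\quad L=u+v,\quad\kappa=\|\xi\|_3,$$
and define the *profile*
$$\omega=(\kappa,\vartheta,\sigma_x,\gamma^x,\gamma^y)=\big(\kappa,\ u/L,\ \|x\|_3^3/\kappa^3,\ x/\kappa,\ y/\kappa\big).$$
The last two entries are decreasing sequences padded with zeros. Let $\gamma$ be their decreasing merger, and let $\sigma_y=1-\sigma_x$. All coordinates are bounded, so every sequence of profiles has a coordinatewise convergent subsequence.

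**Theorem 2.** *Suppose that $\operatorname{tr}C/c_1+\operatorname{tr}D/d_1\to\infty$. Then $\chi_1$ is tight. If $\omega$ converges, the $\chi_k$ converge jointly in $[-\infty,\infty)$ to the ordered points of a locally finite point process, which is almost surely nonempty and bounded above. Its law depends only on $\lim\omega$ and is determined by the convergent expansion (20). If $\kappa\to0$, it depends only on $\lim\gamma$.*

So when $\kappa\to0$, spikes of $C$ and of $D$ are interchangeable. The limits with $\kappa\not\to0$ include weighted sums of chi-squared variables, as the case $p=1$ shows.

**Theorem 3.** *Let $\mathcal R(t)=\Phi_{n+p+1}(tX,Y)/\Phi^0(t)$.*

*(a) If $\|\xi\|_\infty/\|\xi\|_3\to0$, then*
$$\sup_{t>0}\Big|\mathcal R(t)-F_1\Big(\frac{t-\mu}{\rho\mu}\Big)\Big|\to0 .$$

*(b) Suppose that $p\to\infty$ and $\max\xi_k\le K\min\xi_k$ with $K$ fixed. Then $p^{-2}\log\mathcal R(t)\to0$ uniformly for $t\ge\mu$. There are $K_1,K_2>0$, depending only on $K$, such that for each fixed $\delta\in(0,1/16)$ and all large $p$,*
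$$K_1\delta^3\le-p^{-2}\log\mathcal R\big((1-\delta)\mu\big)\le K_2\delta^3.\tag{6}$$

Our proof uses the moment method at the edge, organized by topology as in [21, 22]; see [23] for a related approach to sums of Laguerre ensembles. The reduction of maps to schemes is also standard [21, 24]. The new ingredient is Lemma 2, which bounds every scheme uniformly in $C$ and $D$. We begin with the deterministic equations.

**Lemma 1.** *The system (4) has exactly one positive solution with $q\|a\|_2\|b\|_2=1$. It is the value of the power series solution at its radius of convergence.*

*Proof.* Iterating (4) from zero produces power series $a_i(q),b_j(q)$ with nonnegative coefficients. They lie below every positive solution with the same $q$. Let $q_*\in(0,\infty)$ be their smallest radius of convergence, and write $\bar a=\sum a_i$, $\bar b=\sum b_j$, $A=\sum a_i^2$, $B=\sum b_j^2$.

For $q<q_*$ we have $\bar a'=A(q\bar b)'$ and $\bar b'=B(q\bar a)'$, which force $q^2AB<1$. Hence the series converge at $q_*$. If $q_*^2AB<1$ there, the implicit function theorem would continue them past $q_*$, contradicting Pringsheim's theorem. This proves existence.

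Now take any solution as in the statement. After multiplying $C$ and $D$ by constants, it reads $(1,x,y)$ with unit vectors $x,y$. Then
$$1/c_i=1/x_i+v,\qquad1/d_j=1/y_j+u.\tag{7}$$
Every positive solution $(q,a,b)$ of (4) therefore satisfies
$$a_i=\frac{x_i}{1+x_iV},\quad b_j=\frac{y_j}{1+y_jU},\qquad U=u-q\bar a,\quad V=v-q\bar b.\tag{8}$$
Since $a_i\ge x_i-x_i^2V$, we get $\bar a\ge u-V$, and likewise $\bar b\ge v-U$. Adding gives $q\le1$. So the chosen solution has the largest possible $q$, and since it dominates the series solution, this value is $q_*$. The two solutions have the same product of norms and hence coincide. ∎

From now on we use the normalization (7), so that $\mu=1$. It changes neither $\xi$ nor the $\chi_k$. From (7) and $1=\sum x_i^2\le x_1u$ we get $x_i\le c_i/c_1\le Lx_i$, and similarly for $D$. Together with the Cauchy–Schwarz inequality this gives
$$c_1,d_1\ge\frac1L,\qquad L\le\frac{\operatorname{tr}C}{c_1}+\frac{\operatorname{tr}D}{d_1}\le L^2,\qquad\frac4L\le\kappa^3\le2\|\xi\|_\infty\le2.\tag{9}$$
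Thus the hypothesis of Theorem 2 means $L\to\infty$. It implies $\rho=\kappa/L\to0$ and $\kappa L\to\infty$.

For $q<1$, let $a,b,U,V$ refer to the series solution. Then $U$ and $V$ are increasing concave functions of $\varepsilon=1-q$, and also of $-\log q$, and they vanish at $q=1$. With $\Psi_x(V)=\sum_ix_i^3V^2/(1+x_iV)$, Eq. (8) becomes
$$U=\varepsilon u+q\big(V-\Psi_x(V)\big),\qquad V=\varepsilon v+q\big(U-\Psi_y(U)\big).\tag{10}$$
The sum of these equations is
$$q\Psi_x(V)+q\Psi_y(U)=\varepsilon(L-U-V).\tag{11}$$

We next expand the moments. Represent $\operatorname{tr}S^{k}$ by a polygon with $2k$ sides whose vertices are alternately white (row indices) and black (column indices). By Wick's formula, the joint cumulant of $\operatorname{tr}S^{k_1},\dots,\operatorname{tr}S^{k_m}$ is a sum over the connected, color-preserving gluings of $m$ such polygons. Each gluing is a map $M$ on a closed surface, orientable or not. Its weight $\operatorname{wt}(M)$ is the product of $\operatorname{tr}C^r$ over white vertices and $\operatorname{tr}D^r$ over black vertices, where $r$ is the degree.

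A map with labeled faces arises from $\prod_f(2k_f)/|\operatorname{Aut}M|$ gluings. As formal series, therefore,
$$\sum_{k_1,\dots,k_m\ge1}\operatorname{cum}(\operatorname{tr}S^{k_1},\dots,\operatorname{tr}S^{k_m})\prod_f\frac{q_f^{k_f}}{k_f}=2^m\sum_M\frac{\operatorname{wt}(M)}{|\operatorname{Aut}M|}\prod_fq_f^{k_f}=\sum_{h\ge-1}F_{m,h},\tag{12}$$
where $F_{m,h}$ collects the maps with $h$ more edges than vertices.

The maps with $h=-1$ are trees and have $m=1$. The series $a_i(q),b_j(q)$ generate planted trees, since (4) is the recursion at the root. If $\mathsf m_k$ is the tree contribution to $\mathbb E\operatorname{tr}S^k$, then $\sum_k\mathsf m_kq^k=\sum_i(a_i/c_i-1)$. By (7) and (8),
$$\sum_kk\,\mathsf m_kq^{k-1}=-\frac{dV}{dq}\Big(\sum_i\frac{x_i}{(1+x_iV)^2}+vA\Big).\tag{13}$$

For $h\ge0$, remove leaves until none remain. The removed trees are restored by giving each white vertex the weight $\sum_i\prod a_i(q_f)$, with one factor for each of its corners and $f$ the face containing that corner. Black vertices are treated likewise. An edge between faces $f,f'$ has weight $\sqrt{q_fq_{f'}}$. Put
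$$A(q,q')=\sum_ia_i(q)a_i(q'),\quad B(q,q')=\sum_jb_j(q)b_j(q'),\quad\Delta(q,q')=1-qq'AB.$$

For $h=0$ a cycle of length $2l$ remains. It either has two faces and $2l$ automorphisms, or one face and $4l$ automorphisms. Hence
$$F_{2,0}(q,q')=-2\log\Delta(q,q'),\qquad F_{1,0}(q)=\tfrac14F_{2,0}(q,q).\tag{14}$$

For $h\ge1$ we also erase the vertices of degree two. This leaves a *scheme* $\Gamma$, a map in which all degrees are at least three. We obtain
$$F_{m,h}=2^m\sum_\Gamma\frac1{|\operatorname{Aut}\Gamma|}\sum_{\text{colorings}}\prod(\text{vertex weights})\prod(\text{edge weights}).\tag{15}$$
The vertex weights are as above. Summing over the alternating paths that replace an edge gives the edge weights
$$\frac{\sqrt{qq'}}\Delta\ \ (\text{white–black}),\qquad\frac{qq'B}\Delta\ \ (\text{white–white}),\qquad\frac{qq'A}\Delta\ \ (\text{black–black}).$$

Let $\nu_{m,h}$ be the positive measure on $(0,\infty)^m$ that places the coefficient of $\prod q_f^{k_f}$ in $F_{m,h}$ at $\tau=\rho(k_1,\dots,k_m)$. Its Laplace transform is $F_{m,h}$ at $q_f=e^{-\rho\zeta_f}$. Write $|\tau|=\sum\tau_f$.

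**Lemma 2.** *There are absolute constants $T,L_0>0$ such that, for $L\ge L_0$ and $m,h\ge1$,*
$$\nu_{m,h}(|\tau|\le4T)\le2^mm!\,2^{-h}.\tag{16}$$

*Proof.* Set every $q_f=q=e^{-\rho\zeta}$ with $\zeta\ge2$. Equation (10) can be written as
$$U=\varepsilon u+qVA+qV^2\sum_ix_ia_i^2 ,$$
and there is a symmetric equation for $V$. So $qVA/U$ and $qUB/V$ are both at most one, and their product is $1-\Delta$. In particular $\Delta\ge1-qVA/U$. For $\Theta=UV\Delta/q$, this and the symmetric bound give
$$\Theta\ge\frac{\varepsilon uV}q+\sum_i(Va_i)^3,\qquad\Theta\ge\frac{\varepsilon vU}q+\sum_j(Ub_j)^3.\tag{17}$$

In a colored scheme, multiply the weight of each white vertex of degree $r$ by $V^r$ and that of each black one by $U^r$. Compensate on the incident edges. Since $Va_i,Ub_j<1$ and $r\ge3$, every vertex now weighs at most $\Theta$. Since $qVA\le U$ and $qUB\le V$, every edge weighs at most $1/\Theta$. The colored scheme therefore weighs at most $\Theta^{-h}$.

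We claim that $\kappa\min(U,V)\ge1/8$ for large $L$. By monotonicity it suffices to take $\zeta=2$, where $q\ge1/2$. Suppose, say, that $\kappa V<1/8$. Since $y_j\le\kappa$, Eq. (10) gives $V\ge qU/(1+\kappa U)$, so $\kappa U<1/3$. The left side of (11) is then at most $\kappa/9$, while the right side is $(2+o(1))\kappa$ as $L\to\infty$. This contradiction proves the claim. As $\varepsilon/q\ge\rho\zeta$ and $\max(u,v)\ge L/2$, Eq. (17) yields $\Theta\ge\zeta/16$.

It remains to count. A scheme has $n_v\le2h$ vertices and $n_e=n_v+h\le3h$ edges. It can be built from numbered vertices by choosing their degrees, a pairing of the half-edges, and a twist or none on each edge. There are at most $4^{n_e}\cdot2^{n_e}n_e!\cdot2^{n_e}$ choices, and each scheme occurs at least $n_v!/|\operatorname{Aut}\Gamma|$ times. For given $n_v$, the sum of $1/|\operatorname{Aut}\Gamma|$ is thus at most $16^{3h}(3h)^h$. Face labels contribute $m!$ and colorings at most $4^h$. Hence
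$$F_{m,h}(q,\dots,q)\le2^mm!\,(K_0h/\zeta)^h$$
with an absolute $K_0\ge1$. Multiply by $e^{4T\zeta}$ and choose $T=1/(8eK_0)$ and $\zeta=h/(4T)$. ∎

**Lemma 3.** *Let $L\to\infty$ and let $\omega$ converge. Then each $\nu_{m,h}$ converges vaguely on $(0,\infty)^m$. The limit depends only on $\lim\omega$, and only on $\lim\gamma$ if $\kappa\to0$. In the limit, $\tau^2\nu_{1,-1}$ and $|\tau|\nu_{m,0}$ are finite on bounded sets, and $\nu_{1,-1}((0,T))>0$.*

*Proof.* Fix $\zeta>0$ and put $\hat U=\kappa U$, $\hat V=\kappa V$. Then $\Psi_x(V)=\kappa\psi_x(\hat V)$, where
$$\psi_x(w)=\sigma_xw^2-\sum_i\frac{(\gamma_i^x)^4w^3}{1+\gamma^x_iw}.$$
Since $\gamma_i^x\le i^{-1/3}$, the functions $\psi_x$ and $\psi_y$ converge locally uniformly, with all derivatives. They are convex and nondecreasing, and $\kappa^2\psi_x',\kappa^2\psi_y'\le1$.

By (10), $|\hat U-\hat V|\le\kappa^2\zeta$. By (11), $w=\min(\hat U,\hat V)$ satisfies $w^2/(1+w)\le\zeta/q$. So $\hat U,\hat V$ are bounded, and their limit points solve
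$$\hat U=\hat V+\kappa^2\big(\vartheta\zeta-\psi_x(\hat V)\big),\qquad\psi_x(\hat V)+\psi_y(\hat U)=\zeta.\tag{18}$$
We use the same symbols for limits. Inserting the first equation into the second gives a strictly increasing function of $\hat V$. The solution is therefore unique, and $\hat U,\hat V$ converge.

For two arguments $\zeta,\zeta'$, let $[\psi_x]$ be the divided difference of $\psi_x$ at $\hat V(\zeta),\hat V(\zeta')$, and define $[\psi_y]$ with $\hat U$. Then $A=1-\kappa^2[\psi_x]$ and $B=1-\kappa^2[\psi_y]$. Since $\rho/\kappa^2\to0$,
$$\Delta/\kappa^2\to\hat\Delta(\zeta,\zeta')=[\psi_x]+[\psi_y]-\kappa^2[\psi_x][\psi_y]\ge\max([\psi_x],[\psi_y])>0 .$$
The Jacobian of (18) is $\hat\Delta(\zeta,\zeta)$ up to sign, so the limits $\hat U,\hat V$ are smooth in $\zeta$.

In (15), divide each vertex weight of degree $r$ by $\kappa^r$ and multiply each edge weight by $\kappa^2$. The product is unchanged, and the edge weights now converge. A white vertex weighs
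$$\sum_i\prod_{l=1}^r\frac{\gamma^x_i}{1+\gamma_i^x\hat V(\zeta_{f_l})}+\mathbf 1_{r=3}\Big(\sigma_x-\sum_i(\gamma_i^x)^3\Big).$$
The last term vanishes before the limit. Once it is included, the summands are $O(i^{-4/3})$, so the expression converges. Black vertices are the same. Thus $F_{m,h}$ converges for $h\ge1$.

For $h=0$, the convex functions $F_{2,0}+4\log\kappa$ converge to $-2\log\hat\Delta$, so their gradients converge too. This gives the Laplace transforms of $\tau_f\nu_{2,0}$ and, by (14), of $\tau\nu_{1,0}$. For $h=-1$, the sum over $i$ in (13) lies in $[u-2V,u]$, and $\hat V'$ converges by concavity. Hence
$$\int\tau^2e^{-\zeta\tau}\,d\nu_{1,-1}\to\hat V'(\zeta)\big(\vartheta+(1-\vartheta)A\big).\tag{19}$$
The continuity theorem for Laplace transforms gives the vague convergence and the finiteness claims.

If $\kappa\to0$, then $A,B\to1$ and $\hat U=\hat V=w(\zeta)$, where $w$ is the inverse function of
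$$\psi(w)=w^2-\sum_k\frac{\gamma_k^4w^3}{1+\gamma_kw}.$$
All three edge weights become $1/\hat\Delta=(w(\zeta)-w(\zeta'))/(\zeta-\zeta')$. After summing over the color of each vertex, only $\gamma$ enters.

Finally, let $\zeta\downarrow0$ in the limit. Then $\hat U,\hat V\to0$, and (18) gives $\max(\hat U,\hat V)\ge\sqrt\zeta$. So $\hat V'\to\infty$ and $A\to1$. The right side of (19) is thus not constant, and the limit of $\nu_{1,-1}$ has mass in $(0,\infty)$.

It has mass in $(0,T)$ because $\mathsf m_k$ is nonincreasing. To see this, repeat every $c_i,d_j$ exactly $l$ times and divide them by $\sqrt l$, which multiplies each map weight by $l^{-h}$. Then $\mathsf m_k$ is the limit of the log-convex sequences $l^{-1}\mathbb E\operatorname{tr}S^k$. A log-convex sequence whose generating function converges for $q<1$ is nonincreasing. ∎

We now pass from the expansion to the eigenvalues.

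*Proof of Theorem 2.* It suffices to treat convergent profiles. Since $\rho\to0$, we may replace $\chi_k$ by $\rho^{-1}\log\lambda_k$ and discard zero eigenvalues. Put
$$Z(\tau)=\sum_ke^{\tau\chi_k},\qquad Z[\varphi]=\sum_{k\ge1}\frac{\varphi(\rho k)}kZ(\rho k),$$
so that $Z(\rho k)=\operatorname{tr}S^k$. The joint cumulant of $Z[\varphi_1],\dots,Z[\varphi_m]$ is $\sum_h\int\varphi_1\otimes\dots\otimes\varphi_m\,d\nu_{m,h}$. By Lemmas 2 and 3, all joint moments of order at most $m$ converge when the $\varphi_f$ are continuous with compact support in $(0,4T/m)$.

For $\tau<T/m$, choose $0\le\varphi_\tau\le1$ equal to one on $[\tau/2,2\tau]$ and supported in $[\tau/3,3\tau]$. We have $Z(\tau)\le Z(\tau')+Z(\tau'')$ whenever $\tau'\le\tau\le\tau''$. Averaging gives $Z(\tau)\le2Z[\varphi_\tau]$ for small $\rho$.

The convex functions $\mathbb E\prod_fZ(\tau_f)$ are therefore locally bounded on $(0,T/m)^m$, and hence locally equicontinuous. Their averages converge, so they converge locally uniformly. They are the Laplace transforms of the moment measures of $\{\chi_k\}$. Consequently all moments of $\sum_kg(\chi_k)$ converge, for every bounded continuous $g\ge0$ whose support is bounded below.

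These limiting moments determine a law. Take $\tau=T/(2m)$. In the limit, the first cumulant of $Z[\varphi_\tau]$ is $O(m^2)$ and the second is $O(m)$, by Lemma 3 and (16). For $3\le r\le m$, the $r$-th is at most $2^rr!$. All are nonnegative, so with $s=1/(4m)$,
$$\lim\mathbb EZ[\varphi_\tau]^m\le m!\,s^{-m}\exp\Big(\sum_{r\le m}\frac{s^r}{r!}\lim\operatorname{cum}_r\Big)\le(K'm)^{2m}.$$
Moreover $\sum g(\chi_k)\le K_gZ(\tau)$, with $K'$ and $K_g$ independent of $m$. Carleman's condition for the Stieltjes moment problem holds, so $\sum g(\chi_k)$ converges in law.

The point processes thus converge on $(-\infty,\infty]$. The bound on $\mathbb EZ(\tau)$ excludes points at $+\infty$. The limit process is determined by its moment measures, and hence by
$$\operatorname{cum}\big(Z(\tau_1),\dots,Z(\tau_m)\big)\prod_f\frac{d\tau_f}{\tau_f}=\sum_{h\ge-1}\nu_{m,h}(d\tau)\quad\text{on }(0,T/m)^m,\tag{20}$$
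with the limit measures of Lemma 3.

It remains to show that the limit is nonempty. By Prékopa's theorem [25], $s\mapsto\mathbb P(\|W\|\le s)$ is log-concave. Our rescaling of $s$ is asymptotically affine, so the limiting probability $F(\chi)$ of having no point above $\chi$ is log-concave. If $F(-\infty)>0$, then $\log F$ is bounded and concave on $\mathbb R$, and so $F\equiv1$. This contradicts (20) and $\nu_{1,-1}((0,T))>0$. ∎

*Proof of Theorem 1.* Under condition 1, Eq. (9) gives $\kappa\to0$ and $L\to\infty$, and also $\gamma\to0$. By Theorem 2, all such sequences have the same limit. The uncorrelated square model is one of them, so the limit is $\Pi_0$. Thus 1 implies 2, which implies 3.

Assume condition 3, with scale $\sigma'$. We first show that $L\to\infty$. Along a subsequence with bounded $L$, the mean $\mathbb E\operatorname{tr}S\le uv$ is bounded. If $\sigma'$ stays away from zero, $(\lambda_1-\lambda_k)/\sigma'$ is tight uniformly in $k$, which is false for $\Pi_0$. If $\sigma'\to0$, then $\lambda_1-\lambda_k\to0$ for every $k$, and $\lambda_k\le\operatorname{tr}S/k$ forces $\lambda_1\to0$ in probability. This contradicts $\lambda_1\ge G_{11}^2/L^2$.

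Pass to any subsequence along which $\omega$ converges, with limit process $\Pi$. We must show that $\gamma_1=0$. The ratio $\sigma'/\rho$ cannot accumulate at infinity, since $\chi_1$ is tight and $F_1$ is nondegenerate. It cannot accumulate at zero, since $\Pi$ is nonempty and locally finite. Hence $\Pi=\alpha\Pi_0+\alpha'$ in law for some $\alpha>0$ and $\alpha'\in\mathbb R$.

Let $\tilde\nu_{m,h}$ be the limit measures of $\Pi_0$, mapped by $\tau\mapsto\tau/\alpha$ and multiplied by $e^{\alpha'|\tau|}$. By (20), $\sum_h\nu_{m,h}=\sum_h\tilde\nu_{m,h}$ on a small cube $(0,T')^m$ for $m=1,2$. Write $\equiv$ for equality on this cube up to a finite signed measure. The terms with $h\ge1$ have finite total mass by (16), so
$$\nu_{2,0}\equiv\tilde\nu_{2,0},\qquad\nu_{1,-1}+\nu_{1,0}\equiv\tilde\nu_{1,-1}+\tilde\nu_{1,0}.\tag{21}$$

For any limit with $\kappa=0$ we have $\hat\Delta=(\zeta-\zeta')/(w(\zeta)-w(\zeta'))$, and so $\partial_\zeta\log\hat\Delta\to0$ as $\zeta'\to\infty$. Thus no mass of $\tau_1\nu_{2,0}$ escapes to the axis $\tau_2=0$, and symmetrically. Relation (14) therefore survives the limit: $\nu_{1,0}$ is one quarter of the image of $\nu_{2,0}$ under $\tau\mapsto|\tau|$.

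For $\Pi_0$ we have $w=\sqrt\zeta$ and $\hat\Delta(\zeta,\zeta)=2\sqrt\zeta$, so this image is $d\tau/\tau$. By (21), the measure $\nu_{2,0}$ of $\Pi$ also has infinite mass near the origin. Fatou's lemma gives
$$\int\big(e^{-2|\tau|}-e^{-\zeta|\tau|}\big)\,d\nu_{2,0}\le2\log\frac{\hat\Delta(\zeta,\zeta)}{\hat\Delta(2,2)},$$
so $\hat\Delta(\zeta,\zeta)\to\infty$ as $\zeta\to\infty$. Since $\hat\Delta\le\kappa^{-2}$, the profile of $\Pi$ has $\kappa=0$, and $w'=1/\hat\Delta\to0$.

The first relation in (21) now implies $\nu_{1,0}\equiv\tilde\nu_{1,0}$, and the second gives $\nu_{1,-1}\equiv\tilde\nu_{1,-1}$. We multiply by $\tau^2$ and use (19). There is no atom at zero because $w'\to0$, and a finite measure on $(0,T')$ contributes $o(\zeta^{-2})$. Therefore
$$w'(\zeta)=\tfrac12\alpha^{-3/2}(\zeta-\alpha')^{-1/2}+o(\zeta^{-2}).$$
Integrating and inverting, we find that $\psi(w)$ is a quadratic polynomial plus $o(1/w)$. Its third difference at $w,2w,3w,4w$ is then $o(1/w)$. On the other hand,
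$$-\psi'''(w)=6\sum_k\frac{\gamma_k^4}{(1+\gamma_kw)^4},$$
so this difference has modulus at least $6w^3\gamma_1^4/(1+4\gamma_1w)^4$. Hence $\gamma_1=0$. ∎

We return to the group integral.

*Proof of Theorem 3.* Part (a) follows from (3), Theorem 1 and the continuity of $F_1$.

In part (b), the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$. The hypothesis and (7) give $n\asymp p$ and $x_i,y_j,c_i,d_j\asymp p^{-1/2}$. So part (a) applies. It settles $t\ge\mu$ and shows that $\|W\|\to1$ in probability.

For the first inequality in (6), the idea is that (4) has no positive solution for $q>1$, so a wall inside the spectrum must produce a large boundary term. Let $P(s)=\mathbb P(\|W\|\le s)$ with $s^2\in[1-\delta,1-\delta/2]$, and let $\mathbb E_s$ denote expectation conditioned on $\|W\|\le s$. Take $q=1+\delta/4$. On this event the matrices
$$R=(1-qWW^T)^{-1},\qquad\tilde R=(1-qW^TW)^{-1}$$
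lie between $1$ and $4/\delta$. They satisfy
$$R_{ii}-1=q\sum_jW_{ij}(RW)_{ij},\qquad\partial_{ij}(RW)_{ij}=R_{ii}\tilde R_{jj}+q(RW)_{ij}^2 .$$
If $\mathbf l,\mathbf r$ are the top singular vectors of $W$, integration by parts on the ball gives
$$\mathbb E_s[W_{ij}f]=c_id_j\Big(\mathbb E_s[\partial_{ij}f]-\frac{P'(s)}{P(s)}\,\mathbb E\big[f\,\mathbf l_i\mathbf r_j\,\big|\,\|W\|=s\big]\Big).$$
In this argument only, put $a_i=c_i\mathbb E_sR_{ii}$ and $b_j=d_j\mathbb E_s\tilde R_{jj}$. We obtain $a_i/c_i=1+qa_i\bar b-e_i$, where
$$e_i=qc_i\Big(\frac{P'}P\,\mathbb E\big[\mathbf l_i(RWD\mathbf r)_i\,\big|\,\|W\|=s\big]-\operatorname{Cov}_s(R_{ii},\operatorname{tr}D\tilde R)-q\sum_jd_j\mathbb E_s(RW)_{ij}^2\Big).$$
A symmetric equation holds for $b_j$, with errors $\tilde e_j$.

The Gaussian Poincaré inequality remains valid after conditioning on a convex set [25]. It gives $\operatorname{Var}_s(\operatorname{tr}D\tilde R)\lesssim p^{-1}\delta^{-4}$. By the Cauchy–Schwarz inequality,
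$$\mathcal E:=\frac1p\Big(\sum_i|e_i|+\sum_j|\tilde e_j|\Big)\lesssim\frac1{p^2\delta}\frac{P'}P+\frac1{p\delta^3}.\tag{22}$$

With $V=v-q\bar b$, Eq. (7) gives $a_i(1+x_iV)=x_i(1-e_i)$, and hence
$$a_i=(1-e_i)(x_i-x_i^2V)+x_i^2a_iV^2 .$$
We sum over $i$. Since $a_i\ge c_i\gtrsim p^{-1/2}$, completing the square absorbs the term $V\sum e_ix_i^2$, and
$$\bar a\ge u-v+q\bar b-O\big(\sqrt p\,(\mathcal E+\mathcal E^2)\big).$$
Add the symmetric inequality and use $\bar a+\bar b\gtrsim\sqrt p$. This gives $\delta\lesssim\mathcal E+\mathcal E^2$, so $\mathcal E\gtrsim\delta$. By (22), $P'/P\gtrsim p^2\delta^2$ for large $p$. Integrating over $s$ proves the first inequality in (6).

For the second inequality, we push the top singular values inward and estimate the entropy cost. Let $\mathcal N(r)$ count the eigenvalues of $H=\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$ of modulus at least $1-r$. We first show that, for fixed $r>0$,
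$$\mathcal N(r)\lesssim pr^{3/2}\quad\text{with probability tending to one.}\tag{23}$$
We may assume $r\le1/2$. Take the series solution at $q=1-r$. Since $x_iV\le x_iv\lesssim1$, Eq. (11) gives $V\lesssim\sqrt{pr}$. By concavity, the right side of (13) is at most $LV/r\lesssim pr^{-1/2}$. Hence some $k\in[1/r,2/r]$ has $\mathsf m_k\lesssim pr^{3/2}$. For bounded $k$ each gluing weighs $O(p^{-h})$, so $\operatorname{tr}S^k$ has mean $\mathsf m_k+O_r(1)$ and variance $O_r(1)$. As $\mathcal N(r)\lesssim\operatorname{tr}S^k$, this proves (23).

Choose a smooth odd function $\eta$ with $0\le\eta'\le1/2$, equal to $0$ on $[0,1-8\delta]$ and to $2\delta$ on $[1,\infty)$. Let $J(W)$ be the upper right block of $\eta(H)$. The diffeomorphism $W\mapsto W-J(W)$ replaces each singular value $s$ by $s-\eta(s)$. It maps $\{\|W\|\le1+\delta\}$ into $\{\lambda_1\le1-\delta\}$. The image law $\mathbb Q$ therefore gives the latter event probability tending to one.

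The derivative $J'$ is symmetric. Its eigenvalues are among the divided differences of $\eta$ at pairs of eigenvalues of $H$, so they lie in $[0,1/2]$. Changing variables and integrating by parts, we find the relative entropy
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\mathbb E\Big[\tfrac12\operatorname{tr}C^{-1}JD^{-1}J^T-\operatorname{tr}J'-\log\det(1-J')\Big].$$

The first term is $\lesssim p\delta^2\mathcal N(8\delta)$. The other two together are at most $\operatorname{tr}(J')^2$. A divided difference at $s,s'$ vanishes unless one of them has modulus at least $1-8\delta$, and it is at most $\min(1/2,\,4\delta/|s-s'|)$. A dyadic decomposition gives
$$\operatorname{tr}(J')^2\lesssim\mathcal N(8\delta)\sum_{j\ge3,\ 2^j\delta\le2}4^{-j}\mathcal N(2^j\delta).$$
By (23) and $\mathcal N\le n+p$, we conclude that $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\lesssim p^2\delta^3$ for large $p$. The entropy inequality
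$$\mathbb Q(\Omega)\log\frac1{\mathbb P(\Omega)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2,$$
applied to $\Omega=\{\lambda_1\le1-\delta\}$, completes the proof. ∎

In conclusion, one vector $\xi$ governs the upper spectral edge of the real doubly correlated Wishart model. Airy statistics hold exactly when no single entry carries a fixed share of $\sum_k\xi_k^3$, a cubic analogue of the Lindeberg–Feller condition. Through (3), the spectral edge becomes the critical coupling of a family of orthogonal Itzykson–Zuber integrals. Two refinements remain open here. Our converse concerns the joint law of the leading eigenvalues rather than the law of $\lambda_1$ alone, and we have not identified the exact constant in (6).
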